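# An Idle Firm Can Undo Trial & Error Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huck, Normann and Oechssler showed that trial & error learning leads Cournot duopolists to collude, and inferred from simulations that the same holds for more firms. We construct a triopoly that satisfies all of their assumptions but in which, on generic fine grids, their conclusion fails. In the long run the third firm sells at most one grid unit. Yet if it tries to enter with probability above one half, play concentrates at the Cournot–Nash equilibrium. By changing its step size and cost we obtain any price strictly between the collusive and the competitive one. In the other direction, we prove convergence to collusion on generic grids for any number $n$ of firms, provided all are active in the Cournot equilibrium and inverse demand satisfies $p'+nQp''<0$.

JEL classification numbers: C72, L13.

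## 1 Introduction

A firm that learns by trial & error changes its output by one unit each period. It keeps its direction after a gain and turns around after a loss. Huck, Normann and Oechssler (1998, henceforth HNO) prove that two such firms converge to a collusive, that is, Pareto efficient, outcome. On the basis of simulations with up to ten firms they report that the theorem carries over to larger markets and to unequal step sizes. This note asks how far it does.

Our main result is a counterexample with three firms, linear demand and quadratic costs. The third firm is too expensive to produce. Having nothing to learn from, it now and then offers one unit, makes a loss and withdraws. On generic grids this rules out convergence in HNO's sense, whatever the probability $\beta$ of such an attempt. For $\beta<1/2$ most of the probability still lies near the joint profit maximum. For $\beta>1/2$ it lies near the Cournot–Nash equilibrium, and collusion is exponentially rare. If the idle firm has its own step size, the outcome can be placed arbitrarily close to perfect competition.

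We then show how the theorem can be repaired. HNO assume that no monopoly price excludes another firm. In a duopoly this is the same as assuming that all firms are active in the Cournot equilibrium. With three firms the second assumption is stronger. Under it, and with the $n$-firm version of HNO's demand condition, we prove convergence on generic grids for any number of possibly asymmetric firms.

HNO develop the rule further in later papers (2003, 2004). For the noisy grid process with more than two firms we know of neither a proof nor a counterexample. Collusion is known to be sensitive to changes in the model, such as frequent mistakes or asynchronous moves (Standish and Keen, 2004) and independent payoff shocks (Izquierdo and Izquierdo, 2015). Other payoff-based rules lead to Nash equilibria (Bervoets, Bravo and Faure, 2020) or, with correlated experiments, to conjectural variations equilibria (Light and Wang, 2026). Our example needs no shocks, no mistakes and no change in the rule.

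Section 2 describes the process and gives the example. Section 3 treats general oligopolies, and Section 4 concludes.

## 2 Trial & error learning with an idle firm

There are $n$ firms with profits $\Pi_i=p(Q)q_i-C_i(q_i)$, where $Q=\sum_i q_i$ and all functions are twice continuously differentiable. We keep HNO's assumptions: $p'<0$, $p'+2Qp''<0$, $C_i'>0$, $C_i''\ge0$, there is a $\hat Q_i$ with $p(\hat Q_i)=C_i'(0)$, and the monopoly outputs $q_i^m$ satisfy

$$p(q_i^m)>C_j'(0)\quad\text{for all } i,j. \tag{1}$$

Firm $i$ chooses a multiple of its step size in $[0,\bar q]$, where $\bar q>\max_i\hat Q_i$. The step size is $\delta$ unless stated otherwise. A state is a pair $(\mathbf q^{t-1},\mathbf q^t)$, and $\Delta$ denotes the change between these two periods.

If $\Delta q_i\Delta\Pi_i\neq0$, firm $i$'s next direction is the sign of

$$g_i:=\Delta\Pi_i/\Delta q_i .$$

Otherwise there is a *tie*, and it draws the direction $+1$, $0$ or $-1$ with fixed positive probabilities. Let $\beta$ be the probability of $+1$. Each firm independently makes an *error* with probability $\varepsilon$, which reverses its direction. A step that would leave the grid is not taken. A firm *rests* if it produced nothing in both periods of the current state. It can then go on resting for any length of time without an error.

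For $\varepsilon>0$ all firms can be driven to rest, so there is a unique stationary distribution. Its limit $\mu$ as $\varepsilon\to0$ is stationary for the error-free process, and is therefore carried by the absorbing sets (recurrent classes) of that process.

As in HNO, the process *converges* to $\mathbf q^*$ if the support of $\mu$ lies within $O(\delta)$ of $\mathbf q^*$. We also use a weaker notion. The process *concentrates* at $\mathbf q^*$ if there are $A,c>0$ with

$$\mu\big(\|\mathbf q-\mathbf q^*\|\ge \ell\delta\big)\le Ae^{-c\ell}\quad\text{for all }\ell\ge0 .$$

Throughout, $\|\cdot\|$ is the maximum norm, $\delta$ is small, and constants do not depend on $\delta$.

Fix $k\in(0,2)$ and $b$ with $1/4<b<2/(6+k)$. Let $\bar q=2$, $p(Q)=7-Q$, $C_1(q)=C_2(q)=6q+q^2$ and $C_3(q)=(7-b)q+q^2/k$. Then

$$\Pi_i=(1-Q)q_i-q_i^2\quad(i=1,2),\qquad \Pi_3=(b-Q)q_3-q_3^2/k. \tag{2}$$

Firms 1 and 2, the *incumbents*, have step size $\delta$. Firm 3 has step size $k\delta$.

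All of HNO's assumptions on demand and costs hold. In particular, (1) holds because no monopoly output exceeds $1/4$, while $\hat Q_1=\hat Q_2=1$ and $\hat Q_3=b$. The case $k=1$, with $b=0.27$ say, belongs to their basic model. Other values of $k$ belong to their variant with unequal steps.

Firm 3 produces nothing in any of the usual benchmarks. Each incumbent produces $1/6$ at the joint profit maximum, $1/5$ in the Cournot equilibrium and $1/4$ in the competitive equilibrium. Put

$$h_-=\frac1{6+k},\qquad h_0=\frac16,\qquad h_+=\frac1{6-k}.$$

**Theorem 1** *Consider the market (2), and let $\delta$ be small with $2/\delta\notin\mathbb Z+k\mathbb Z$.*

*(a) For all tie probabilities, every point $(h,h,0)$ with $h_-\le h\le h_+$ is within $O(\delta)$ of the support of $\mu$. Hence the process does not converge to any outcome.*

*(b) If $\beta<1/2$, the process concentrates at the joint profit maximum $(h_0,h_0,0)$.*

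*(c) If $\beta>1/2$, it concentrates at $(h_+,h_+,0)$. For $k=1$ this is the Cournot–Nash equilibrium.*

**Proof.** Let $x_i=(q_i^{t-1}+q_i^t)/2$ be firm $i$'s *midpoint*, and let $X=\sum_i x_i$. For a firm that has just moved put $a_i=\Delta Q/\Delta q_i$. Since profits are quadratic, we have exactly

$$g_i=1-X-(2+a_i)x_i\quad(i=1,2),\qquad g_3=b-X-(2/k+a_3)x_3\le b-X-x_3 . \tag{3}$$

The inequality uses $a_3\ge1-2/k$. By the condition on $\delta$, $g_1$ and $g_2$ never vanish.

As long as $X>b$, firm 3 turns downwards after any move of its own. So if it leaves its rest, which it does with probability $\beta$, its next three changes are $+k\delta,-k\delta,0$, and then it rests again. Call this a *probe*. Call a move of the two incumbents *joint* if they step in the same direction, and a *split* if they step in opposite directions. Write

$$Y=q_1+q_2,\qquad h=Y/2,\qquad d=(q_1-q_2)/\delta .$$

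All paths below are error-free. Steps 1 to 3 locate the absorbing sets, and Step 4 computes their stationary distributions up to constant factors.

*Step 1. From any state, firm 3 can be brought to rest.* Resolve every tie by stepping up, or down if the firm is at the top of its grid. Suppose firm 3 never rests. The path is deterministic and ends in a cycle. On the cycle let $m$ be the minimum of $Y$ and $M$ the maximum of $q_3$. Firm 3 steps up to $M$ from a state with $g_3\ge0$, so $m+2M\le b+O(\delta)$ by (3).

Consider a state of the cycle with $Y\le m+2\delta$. There $X\le b+O(\delta)$, and $b<2h_-$. Since $g_i\ge1-X-(4+k)x_i$, there is a constant $\eta>0$ such that an incumbent steps down only if $x_i>X/2+\eta$. At most one does so, and the other steps up. Thus $Y$ does not fall.

Going backwards from a minimum, we find $Y=m$ on the whole cycle. So one incumbent steps down in every period. It is always the same one, since its midpoint must exceed the other's by $2\eta$. This is impossible on a cycle.

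*Step 2. Incumbents that are close stay close.* Suppose both incumbents have just moved, $|d|\le3$ and $x_3\le k\delta$. Then $g_i=1-(4+a_i)h+O(\delta)$. After a joint move both have the same $a_i=a$. It equals $2+k$, $2$ or $2-k$ according as firm 3 moved with them, stood still or moved against them. Hence there is a constant $K$ such that after a joint move

$$\text{both rise if } h<\tfrac1{4+a}-K\delta,\qquad\text{both fall if } h>\tfrac1{4+a}+K\delta. \tag{4}$$

The three thresholds $1/(4+a)$ are $h_-$, $h_0$ and $h_+$.

Call a state *good* if firm 3 rests, the last move was joint, $|d|\le3$ and $h\in[h_-,h_+]$. We claim that on every path from a good state:

- $|d|\le3$;
- $h$ stays within $(K+1)\delta$ of $[h_-,h_+]$, so that $X>b$;
- every run of splits lasts at most two periods and is followed by a joint rise.

We argue by induction on time. If a split follows a joint move, then $d\ne0$ and it is the smaller firm that rises, by (3).

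If the joint move had $a\ge2$, then $h\le h_0+K\delta$. In the split $|a_i|\le k$, and $1-(4+k)h_0>0$, so both firms rise next.

If the joint move had $a=2-k$, firm 3 was in a probe, and during the split it either stands still or falls. Because $1-4h_+>0$, an incumbent with $a_i\le0$ rises next. If firm 3 stands still, this applies to both incumbents. If firm 3 falls, it applies to the one that has just risen. The other either joins it or falls once more. In the latter case firm 3 stands still during the second split, and then both rise.

So the smaller firm gains $2\delta$ or $4\delta$ on the larger one, which preserves $|d|\le3$. Splits leave $h$ unchanged, so the bounds on $h$ follow from (4). This proves the claim.

*Step 3. From any state, a good state can be reached.* Bring firm 3 to rest and keep it there. Since $g_i\le1-3x_i$, both outputs eventually stay below $2/5$. From then on an incumbent that reaches zero turns at once, so we may assume that both move in every period. They have the same $a_i\in\{0,2\}$, so in a split the firm with the smaller midpoint rises. Therefore

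$$|d^{t+1}|\le\max\{|d^t|,2\}, \tag{5}$$

and a split lowers $|d|$ whenever $|d|\ge2$.

The path ends in a cycle. If $|d|\ge3$ somewhere on it, all its moves are joint. Then $g_1$ and $g_2$ change by at most $6\delta$ per period and change sign simultaneously. This gives $4|d|\delta=|g_1-g_2|<6\delta$, a contradiction. So $|d|\le2$ on the cycle. If the cycle contains a joint move, (4) leads from there to a good state.

It remains to escape from a cycle consisting of splits. On it $Y$ is constant, and $g_1,g_2$ equal $1-2Y\mp(x_1-x_2)$. They have opposite signs and $|d|\le2$, so $|x_1-x_2|=\delta$ and $|1-2Y|<\delta$. Only one multiple of $\delta$, call it $Y_0$, can satisfy this inequality.

Say $x_2>x_1$, and let firm 3 probe without pause. Consider a probe that starts after a split, with $Y=Y_0$ and $z:=x_2-x_1\ge\delta$. In its first period firm 1 rises and firm 2 falls. After a split in which firm 2 has moved against firm 3, (3) gives

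$$g_1=-\frac k4+\frac{2+k}{2}z+O(\delta),\qquad g_2=\frac k4-\frac{2-k}{2}z+O(\delta).$$

Let $z_0=k/(4+2k)$, which is less than $1/4$. Then $g_2>0$ for $z\le z_0+O(\delta)$. So until a joint move occurs, firm 2 moves down, up, up in every probe, and the gap between the firms grows by $2\delta$ per probe. But $g_1>0$ once $z$ exceeds $z_0$ by a constant times $\delta$. Hence a joint rise occurs in the second or third period of some probe, at a gap of at most $z_0+O(\delta)$. At the end of that probe both outputs are below $2/5$, and either the last move was joint or $Y=Y_0+2\delta$.

Now keep firm 3 at rest again. If the path ended in another cycle of splits, there would be a last joint move, with firm 3 at rest, ending at $Y=Y_0$. The smaller firm rises after it, so $1-X-4x_i>0$ and $x_i<1/8+O(\delta)$. The gap would exceed $1/4-O(\delta)$, contrary to (5). So the new cycle contains a joint move, and a good state is reached.

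*Step 4. The stationary distribution.* Fix an absorbing set. By Step 3 it contains a good state, so Step 2 describes all of it. The possible *levels* $h$ are spaced $\delta$ apart. Observe the process only when firm 3 rests, and let $\nu$ be the stationary distribution of the observed chain. A transition of this chain is either one quiet period or one probe.

Away from the three thresholds all moves are joint, and (4) yields Table 1.

**Table 1: Joint moves of the incumbents between two observations**

| Level | Quiet period (probability $1-\beta$) | Probe (probability $\beta$) |
|---|---|---|
| $h_-<h<h_0$ | $\uparrow$ | $\uparrow\ \downarrow\ \downarrow$ |
| $h_0<h<h_+$ | $\downarrow$ | $\downarrow\ \uparrow\ \uparrow$ |

So the level moves by $\delta$ towards $h_0$ with probability $1-\beta$, and away from $h_0$ with probability $\beta$.

Call the levels within $(K+10)\delta$ of a threshold its *window*, and call all other levels *ordinary*. Let $h,h'$ be adjacent ordinary levels, with $h$ nearer to $h_0$. No transition changes the level by more than $3\delta$. Equating the flows across the cut between $h$ and $h'$ therefore gives

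$$\nu(h')=\rho\,\nu(h),\qquad \rho:=\frac{\beta}{1-\beta}. \tag{6}$$

For the windows we use a simple consequence of stationarity. If from every state of a set $S$ the chain reaches $S'$ within $T$ transitions with probability at least $c$, then $c\,\nu(S)\le(T+1)\nu(S')$.

From an outer window, a bounded number of quiet periods leads to the nearest ordinary level. The mass of the window is thus at most a constant times the mass of that level.

Near $h_0$, firm 3 can steer the level either way. Suppose it probes exactly when the incumbents are about to fall jointly. By (4) each probe raises $h$ by $\delta$. Every other transition is a joint rise, or a split followed by a joint rise. So $h$ rises by $\delta$ at least every second transition. If firm 3 instead probes exactly when they are about to rise jointly, $h$ falls in the same way. Hence the two ordinary levels next to the middle window have masses within a constant factor of each other, and the mass of the window is at most a constant times either.

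Together with (6), this gives a constant $A$ and a number $Z>0$ such that

$$\nu(h)\le AZ\rho^{|h-h_0|/\delta}\ \text{ at all levels},\qquad \nu(h)\ge A^{-1}Z\rho^{|h-h_0|/\delta}\ \text{ at ordinary levels}. \tag{7}$$

The lower bound proves (a). If $\rho<1$, the lower bound next to $h_0$ shows that $Z$ is bounded. The upper bound then gives geometric decay away from $h_0$.

If $\rho>1$, the lower bound at the highest ordinary level gives $Z=O(\rho^{-(h_+-h_0)/\delta})$. Moreover,

$$h_+-h_0=\frac{k}{6(6-k)}>\frac{k}{6(6+k)}=h_0-h_- .$$

So the upper bound gives $\nu(h)=O(\rho^{-c|h-h_+|/\delta})$ for some $c>0$, on both sides of $h_0$.

Every period is at most two periods after an observation, and always $|d|\le3$ and $q_3\le k\delta$. So these bounds carry over to the stationary distribution of the process itself. The constants are the same for all absorbing sets, and (b) and (c) follow. ∎

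**Remark 1** *As $k$ ranges over $(0,2)$, $h_+$ ranges over $(1/6,1/4)$. For $\beta>1/2$, every price strictly between the collusive and the competitive one is therefore the long-run price of some market (2). Demand and the incumbents' costs are the same in all these markets, and firm 3's long-run output is at most one of its steps.*

The intuition is in Table 1. Suppose the incumbents produce more than the collusive output and are cutting back. If firm 3 enters at that moment, the price rises too little, and they conclude that cutting back was a mistake. They expand just as firm 3 leaves, so the expansion looks like a success and they repeat it. Each probe thus turns one step towards collusion into one step away from it.

When probes are more frequent than quiet periods, the joint profit maximum repels. Play is carried to $h_-$ or to $h_+$, and $h_+$ prevails in the long run because it is further from $h_0$. There the incumbents behave as if their conjectural derivative were $1-k$, whereas in HNO's duopoly it is $1$.

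## 3 $n$-firm oligopolies

From now on all firms have step size $\delta$. We apply the words *joint* and *split* to any group of moving firms, according as they do or do not all step in the same direction. If $r$ firms move and the others stand still, then $a_i=r$ after a joint move and $a_i\le r-2$ after a split. Put

$$G_i^r(y,Q)=p(Q)+ry\,p'(Q)-C_i'(y).$$

For any firm that has just moved, Taylor's formula gives

$$g_i=G_i^r(q_i,Q)+(r-a_i)\,q_i|p'(Q)|+O(\delta). \tag{8}$$

### 3.1 Markets with idle firms

The failure in part (a) of Theorem 1 does not depend on the functional forms.

**Proposition 1** *Let $\mathbf q$ be Pareto efficient. Suppose that some firm produces nothing at $\mathbf q$, and that $C_j'(0)>p(Q)$ for every such firm $j$. Then, for all tie probabilities, the process does not converge to $\mathbf q$.*

**Proof.** Otherwise there is an absorbing set within $O(\delta)$ of $\mathbf q$. In it the idle firms turn downwards after any move of their own, so they can be brought to rest. Let the other $r$ firms resolve ties by moving.

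If $G_i^r(q_i,Q)>0$ for one of them, it rises forever by (8). So $G_i^r\le0$ for all $r$ firms. If $G_j^r<0$ for one of them, all $r$ would gain from a small common cut in output combined with a much smaller extra cut by $j$. Efficiency therefore implies $G_i^r=0$ for all of them. By (8), each rises whenever $a_i\le r-1$.

Now let one idle firm probe exactly when the $r$ firms are about to fall jointly. During a probe they move down, up, up. Outside probes they either rise jointly, or split and then rise jointly. In each case total output grows by at least $\delta$, so the path leaves the absorbing set. This is a contradiction. ∎

### 3.2 Markets in which all firms are active

**Theorem 2** *Suppose that $p'+nQp''<0$ and that there is a Cournot equilibrium in which all $n$ firms produce. Then for all tie probabilities, and for small $\delta$ outside a countable set, the process converges to the unique solution $\mathbf q^*$ of*

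$$p(Q)+nq_ip'(Q)=C_i'(q_i),\qquad i=1,\dots,n. \tag{9}$$

*This outcome is Pareto efficient. With identical costs it maximizes joint profit.*

For $n=2$ the hypotheses on the market are those of HNO. For every $n$ they cover identical firms facing concave demand. Condition (9) appears in Standish and Keen (2004). It describes an additive Kantian equilibrium, whose efficiency is a theme of Roemer (2015). Our contribution is the convergence.

We use Theorem 1 of Ellison (2000). Let $\Omega$ be a union of absorbing sets. Its *basin* consists of the states from which the error-free process reaches $\Omega$ almost surely. Its *radius* is the least number of errors needed to get from $\Omega$ out of the basin. Its *coradius* is the maximum, over all states, of the least number needed to reach $\Omega$. If the radius exceeds the coradius, then $\mu(\Omega)=1$.

*Preliminaries.* On $0\le y\le Q$ and for $r\le n$, both partial derivatives of $G_i^r$ are negative. For real $Q<\hat Q_i$ let $\phi_i^r(Q)>0$ be the root $y$ of $G_i^r(y,\max\{y,Q\})=0$. For $Q\ge\hat Q_i$ put $\phi_i^r(Q)=0$. Then $\phi_i^r$ is Lipschitz in $Q$, and nonincreasing in both $Q$ and $r$.

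For a set $I$ of $r$ firms, let $Q^I$ be the unique solution of $Q=\sum_{i\in I}\phi_i^r(Q)$. Let $\mathbf q^I$ have coordinates $\phi_i^r(Q^I)$ on $I$ and zero elsewhere, with $\mathbf q^\emptyset=0$. The Cournot total $Q^N$ satisfies $Q^N=\sum_i\phi_i^1(Q^N)$, with all terms positive. Hence

$$Q^I\le Q^N<\hat Q_j\quad\text{for all } I \text{ and } j. \tag{10}$$

So all members of $I$ produce at $\mathbf q^I$. Taking all firms gives the unique solution $\mathbf q^*$ of (9).

Now fix $I\neq\emptyset$ and let the other firms rest. For $i\in I$ put $u_i=q_i-Q/r$, and define $F_i=F_i(u_i)$ by

$$\phi_i^r(F_i)-F_i/r=u_i .$$

Joint moves do not change $u$, and $F_i$ is the total output at which firm $i$ wants to turn. Each $F_i$ is a decreasing Lipschitz function with Lipschitz inverse.

Let $\overline F$ and $\underline F$ be the largest and smallest $F_i$, and let $u^I$ be the value of $u$ at $\mathbf q^I$. At $u^I$ all $F_i$ equal $Q^I$. Since $\sum_i u_i=0$, it follows that $\underline F\le Q^I\le\overline F$, and that $\overline F-\underline F$ is within constant factors of $\|u-u^I\|$.

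Suppose every firm in $I$ has just moved and produces at least some fixed $\gamma>0$. Then $G_i^r(q_i,Q)$, $\phi_i^r(Q)-q_i$ and $F_i-Q$ have the same sign and are within constant factors of one another. By (8) there are constants $K,\eta_0>0$, depending on $\gamma$, with the following properties.

- **(R1)** After a joint move, firm $i$ rises if $F_i>Q+K\delta$ and falls if $F_i<Q-K\delta$.
- **(R2)** After a split, firm $i$ rises if $F_i>Q-\eta_0$.
- **(R3)** If a joint move is followed, without errors, by two joint moves in opposite directions, then $\overline F-\underline F=O(\delta)$. This follows from (R1).

For $\lambda>0$ put $w_i=e^{\lambda F_i}$ and

$$V(u)=\sum_{i\in I}\int_{u_i}^\infty e^{\lambda F_i(v)}\,dv .$$

Joint moves leave $V$ unchanged. A split in which the firms in $U$ rise and those in $D$ fall changes it by

$$\Delta V=-\frac{2\delta}{r}\sum_{i\in U,\,j\in D}(w_i-w_j)+O(\delta^2). \tag{11}$$

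Suppose the split follows a joint move and involves no error. Then $F_i\ge F_j-2K\delta$ for $i\in U$ and $j\in D$, by (R1). So every term in the sum is at least $-O(\delta)$, and the largest is at least $\max_iw_i-\min_iw_i-O(\delta)$. Thus for some $c>0$,

$$\Delta V\le-c\,\delta\,(\overline F-\underline F)+O(\delta^2). \tag{12}$$

The first lemma will bound the radius.

**Lemma 1** *There are $A\ge1$ and $R>0$ such that the following holds for small $\delta$ outside a countable set. Let a path with $e$ errors start at $\mathbf q^0$, just after a move of all firms. Then*

$$\|\mathbf q^t-\mathbf q^*\|\le A\big(\|\mathbf q^0-\mathbf q^*\|+(e+1)\delta\big)$$

*along the path, provided the right side is less than $R$. In that case the path has no ties, and if $e=0$ it ends in a cycle within $O(\delta)$ of $\mathbf q^*$.*

**Proof.** Let $I$ contain all firms, and take $\gamma=\min_iq_i^*/2$ and $\lambda=1$. Choose $R$ so small that, within distance $R$ of $\mathbf q^*$, all outputs exceed $\gamma$ and stay away from $\bar q$, and (R2) makes every firm rise after a split. It suffices to prove the bound up to the first exit from this ball.

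In a joint move between $\delta\mathbf m$ and $\delta(\mathbf m+\mathbf 1)$, $g_i$ is the average of $G_i^n$ along the segment. For a fixed integer vector $\mathbf m$ this average is strictly decreasing in $\delta$. After excluding countably many $\delta$, there are thus no ties in the ball. All firms keep moving, and every error-free split satisfies (12).

On the hyperplane $\sum_iu_i=0$, the function $V$ is minimal at $u^I$. On bounded sets it is strongly convex with Lipschitz gradient. Hence $W=(V-V(u^I))^{1/2}$ is Lipschitz and within constant factors of $\overline F-\underline F$. By (12) there is a constant $K_1$ such that an error-free split strictly lowers $W$ whenever $W>K_1\delta$. Any move changes $W$ by $O(\delta)$. So $W^t\le W^0+O((e+1)\delta)$, and all $F_i$ stay within $\sigma$ of $Q^*$, where $\sigma=O(W^0+(e+1)\delta)$.

While $Q<Q^*-\sigma-K\delta$, every error-free move is a joint rise. While $Q>Q^*+\sigma+K\delta$, every error-free move is joint, and it is a fall unless it follows a split. So in either kind of spell at most $2e+1$ moves fail to go towards $Q^*$. This bounds $|Q-Q^*|$ and, together with the bound on $W$, proves the inequality.

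If $e=0$, the path is deterministic and ends in a cycle. Either $W\le K_1\delta$ somewhere on the cycle, or the cycle has no splits and (R3) applies. In both cases $W=O(\delta)$ at one point of the cycle, and hence on all of it. The spells just described are finite, so the cycle contains a state within $O(\delta)$ of $\mathbf q^*$. Apply the inequality from that state. ∎

The second lemma will bound the coradius. Note that any feasible step of a firm can be enforced with at most one error.

**Lemma 2** *Fix $I\ne\emptyset$, $\zeta>0$ and $0<\gamma<\min_{i\in I}q_i^I/3$. Suppose the firms in $I$ produce at least $\gamma$ and the others rest. There is a path with $O(1)$ errors on which the others keep resting and $Q\le\max\{Q^0,\overline F^0\}+\zeta$, and which ends in one of two ways:*

*(i) within $\gamma$ of $\mathbf q^I$; or*

*(ii) as soon as some firm $i\in I$ falls below $\gamma$, and then $\phi_i^r(Q)<2\gamma$.*

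**Proof.** Choose $\eta>0$ with $4\eta<\min\{\eta_0,\gamma,\zeta,\bar q-\max_i\hat Q_i\}$. Then fix a large $\lambda$ and a small $\sigma>0$.

While $\overline F-\underline F\ge\sigma$, proceed as follows. In the first period enforce a joint fall if $Q>\overline F$, and a joint rise otherwise. Later, enforce a joint fall whenever $Q>\overline F+\eta$. In all other periods follow the rule, resolving ties by moving. Stop if a firm falls below $\gamma$.

A firm falls only when $F_i\le Q+K\delta$, which implies $\phi_i^r(Q)\le q_i+O(\delta)$. This gives the inequality in (ii).

A firm rises only when $Q\le\overline F+\eta$. A firm $i$ with $F_i=\overline F$ then has $\phi_i^r(Q-\eta)\ge\phi_i^r(F_i)\ge q_i-\eta>0$, so $Q<\hat Q_i+\eta$. Hence the top of the grid never blocks a step.

We claim that every split lowers $V$ by at least a constant times $\delta$. After a joint move this is (12). After a split, (R2) shows that every falling firm has $F_j\le Q-\eta_0\le\overline F-\eta$. In particular a firm with $F_i=\overline F$ rises. The sum in (11) is then at least $e^{\lambda\overline F}(1-ne^{-\lambda\eta})$, which is positive for large $\lambda$. This proves the claim, and so there are $O(1/\delta)$ splits.

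Moreover, $\lambda V$ is within constant factors of $e^{\lambda\overline F}$, and these factors do not depend on $\lambda$. As $V$ never increases, $\overline F\le\overline F^0+\eta$ for large $\lambda$. The bound on $Q$ follows.

Next we count errors. By (R1), a joint move that ends at $Q>\overline F+K\delta$ is followed by error-free joint falls until $Q\le\overline F+K\delta$. So after the first period, errors are needed only when an unbroken run of splits has carried $Q-\overline F$ from at most $K\delta$ to more than $\eta$. Such a run has length at least a constant times $1/\delta$. Errors are therefore needed in $O(1)$ periods.

By (R3) every run of joint moves is finite. So we arrive either at (ii) or at $\overline F-\underline F<\sigma$. In the second case all $F_i$ are within $\sigma$ of $Q^I$. If $|Q-Q^I|>\sigma+K\delta$, enforce one joint move towards $Q^I$. By (R1) the firms continue until $|Q-Q^I|\le\sigma+K\delta$. For small $\sigma$ this gives (i). ∎

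**Proof of Theorem 2.** Let $\Omega$ be the union of the cycles reached without error from states within $R/(2A)$ of $\mathbf q^*$ in which all firms have just moved. By Lemma 1 these cycles are absorbing sets within $O(\delta)$ of $\mathbf q^*$, and the radius of $\Omega$ is at least $c_0/\delta$ for some $c_0>0$. We show that the coradius is smaller.

Number the firms so that $\hat Q_1\ge\dots\ge\hat Q_n$. Take any $I$ and $j\notin I$, and evaluate the turning points of the group $I\cup\{j\}$ at $\mathbf q^I$. For $i\in I$ we have $F_i\le Q^I$, because $\phi_i^{r+1}\le\phi_i^r$. Also $F_j<\hat Q_j$, because $\phi_j^{r+1}(\hat Q_j)=0$ and $Q^I<\hat Q_j$ by (10). So there is a $\zeta>0$ such that, for all such $I,j$ and all small $\gamma$,

$$\max\{Q,\overline F\}\le\hat Q_j-2\zeta\quad\text{within } 2\gamma \text{ of } \mathbf q^I. \tag{13}$$

Take $\gamma$ so small that Lemma 2 applies to every nonempty $I$, and that $\phi_i^n(\hat Q_i-\zeta)>2\gamma$ for all $i$.

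We can *retire* a firm whose output is below $\gamma$ by forcing it down until it rests. We can *admit* a resting firm by forcing it up to $\gamma$. Meanwhile the other producers are made to step back and forth, ending where they began. Each operation takes at most $n\gamma/\delta+O(1)$ errors.

A *round* has two parts. First, retire all firms below $\gamma$, apply Lemma 2 to the remaining ones, and repeat as long as (ii) occurs. After at most $n$ repetitions we are within $\gamma$ of some $\mathbf q^I$, with the set $J$ of the other firms at rest. Second, admit the members of $J$ in increasing order, applying Lemma 2 after each admission. If (ii) occurs, start a new round.

After the admission of $j$, (13) and Lemma 2 give $Q\le\hat Q_j-\zeta$. So (ii) can occur only for a firm $i>j$, and this firm is not in $J$. The set $J$ of the next round contains $i$ and all members of the old $J$ above $j$. Hence $\sum_{l\in J}2^l$ increases strictly from round to round.

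After at most $2^n$ rounds, therefore, all firms have been admitted and we are within $\gamma$ of $\mathbf q^*$. For small $\gamma$, one more enforced move puts us in the basin of $\Omega$. The coradius is thus at most $N\gamma/\delta+O(1)$, where $N$ depends only on $n$. Choose $\gamma<c_0/(2N)$. For small $\delta$, Ellison's theorem gives $\mu(\Omega)=1$.

It remains to check efficiency. Suppose $\mathbf q$ gives every firm at least its profit at $\mathbf q^*$. Put $\omega=|p'(Q^*)|$ and $\tau=p(Q)-p(Q^*)$. By (9) and the convexity of costs, $q_i(n\omega q_i^*+\tau)\ge n\omega(q_i^*)^2>0$ for all $i$. The Cauchy–Schwarz inequality then gives

$$Q\big(\omega Q^*+p(Q)-p(Q^*)\big)\ge\omega(Q^*)^2 .$$

The left side is strictly concave in $Q$ and attains its maximum $\omega(Q^*)^2$ at $Q^*$. So $Q=Q^*$ and $\tau=0$. Hence $q_i\ge q_i^*$ for all $i$, and $\mathbf q=\mathbf q^*$. With identical costs $\mathbf q^*$ is symmetric, and (9) is the first-order condition for joint profit, which is concave. ∎

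## 4 Conclusion

With rare errors, trial & error collusion is not limited by the number of firms. Under the conditions of Theorem 2 it arises in markets of any size. But HNO's theorem cannot be extended beyond duopoly under its original assumptions. One firm that sells next to nothing can remove the whole gain from collusion, if it tests the market often enough.

Two questions remain open. Theorem 2 does not cover markets in which a firm is idle in the Cournot equilibrium but (9) has a positive solution. Also, when the three directions are equally likely after a tie, our example destroys convergence but leaves most of the probability near collusion. We do not know whether some other market moves that probability away as well.

## References

[1] Bervoets, S., Bravo, M., and Faure, M. (2020), "Learning with Minimal Information in Continuous Games", *Theoretical Economics*, 15; arXiv:1806.11506.

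[2] Ellison, G. (2000), "Basins of Attraction, Long-Run Stochastic Stability, and the Speed of Step-by-Step Evolution", *Review of Economic Studies*, 67, 17–45.

[3] Huck, S., Normann, H.-T., and Oechssler, J. (1998), "Through Trial & Error to Collusion", working paper, Humboldt University, Berlin.

[4] Huck, S., Normann, H.-T., and Oechssler, J. (2003), "Zero-Knowledge Cooperation in Dilemma Games", *Journal of Theoretical Biology*, 220, 47–54.

[5] Huck, S., Normann, H.-T., and Oechssler, J. (2004), "Through Trial and Error to Collusion", *International Economic Review*, 45, 205–224.

[6] Izquierdo, S.S., and Izquierdo, L.R. (2015), "The 'Win-Continue, Lose-Reverse' Rule in Oligopolies: Robustness of Collusive Outcomes", *Advances in Complex Systems*, 18, 1550013.

[7] Light, B., and Wang, W. (2026), "Conjectural Variations in Competitive Dynamic Pricing: A Learning Foundation via Experimentation Design and Feedback Structure", arXiv:2602.12888.

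[8] Roemer, J.E. (2015), "Kantian Optimization: A Microfoundation for Cooperation", *Journal of Public Economics*, 127, 45–57.

[9] Standish, R.K., and Keen, S. (2004), "Emergent Effective Collusion in an Economy of Perfectly Rational Competitors", arXiv:nlin/0411006.
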